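# Limits to the Gaussian approximation of the quantity traded in growing markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an efficient market that grows by the arrival of buyers and sellers with independent valuations and costs, whose densities are Lipschitz and positive on overlapping compact intervals. There are $N$ buyers and $M$ sellers, in a ratio that keeps the equilibrium price inside both intervals. Muir and Borovkov approximated the quantity traded by a normal variable with almost sure error $O(N^{1/4}(\ln N)^{1/2})$. We show that, for $M=\lfloor\lambda N\rfloor$, a single Wiener process achieves the error $O(\ln^6N)$ but cannot achieve $o(\ln N)$. For the nested markets with $|M-\lambda N|\le N^\beta$, $0<\beta<1$, we find the exact order of the smallest error attainable by any jointly Gaussian family. Its exponent is $\min(\beta/2,1/4)$. For $\beta>1/2$, and for a whole interval of ratios, the order is $N^{1/4}(\ln N)^{1/2}(\ln\ln N)^{1/4}$.

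## 1 Introduction and main results

When valuations and costs are private, the number of trades in a market and the gains from them are random. Classical results on large markets, such as those of Gresik and Satterthwaite [10] and Rustichini, Satterthwaite and Williams [17], bound the expected loss of efficiency. Central limit theorems for call auctions were obtained by Muni Toke [15] and by Derksen, Kleijn and de Vilder [8].

Muir and Borovkov [14] proved a strong approximation theorem. They placed markets of all sizes, with a varying ratio of sellers to buyers, on one probability space. In their construction the efficient quantity is within $O(N^{1/4}(\ln N)^{1/2})$ of a normal variable, and welfare is within $O(\ln N)$ of another. They suggested that the first bound reflects their method rather than the problem.

The exponent $1/4$ is that of the remainder in the linearisation of sample quantiles, studied by Bahadur [2] and Kiefer [11]. It also appears in the approximation of the quantile process by a Kiefer process due to Csörgő and Révész [4], where Deheuvels [6, 7] showed that it cannot be lowered.

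We determine how far the bound for the quantity traded can be improved when the markets are nested, so that agents stay as others arrive. The answer depends on how much the ratio of sellers to buyers may vary. At a fixed ratio the power of $N$ disappears, although the linearisation error still has order $N^{1/4}$. Over an interval of ratios, no jointly Gaussian family attains even the rate in [14]. We also find the exact rate on the bands of width $N^\beta$ between these extremes.

The model and results are stated below. Section 2 gives some consequences, and Section 3 contains the proofs.

Let $V_1,V_2,\dots$ and $C_1,C_2,\dots$ be independent valuations and costs, with distribution functions $F$ and $G$ respectively. The market $\alpha=(N,M)$ consists of the first $N$ buyers and the first $M$ sellers. We call this family a *growing market*. Order the valuations in $\alpha$ as $V_{[1]}\ge\dots\ge V_{[N]}$ and the costs as $C_{(1)}\le\dots\le C_{(M)}$. The efficient quantity and welfare are
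$$K_\alpha=\#\{k\le N\wedge M:V_{[k]}\ge C_{(k)}\},\qquad W_\alpha=\sum_{k\le K_\alpha}(V_{[k]}-C_{(k)}).$$
We make two assumptions. They follow from those of [14] whenever the interval of ratios there has positive length.

**(A1)** *The supports $[a_F,b_F]$ and $[a_G,b_G]$ of $F$ and $G$ have intersecting interiors. On these supports, $F$ and $G$ have Lipschitz densities $f$ and $g$ bounded away from zero.*

**(A2)** *The index set is $\mathscr A=\{(N,M)\in\mathbb N^2:M/N\in I\}$, where $I$ is a compact subinterval of $(1-F(b_G),1/G(a_F))$, with $1/0=\infty$. An interior point $\lambda$ of $I$ is fixed.*

Let $p$ solve $1-F(p)=\lambda G(p)$, and put
$$u=1-F(p),\quad v=G(p),\quad \theta=\frac{f(p)}{f(p)+\lambda g(p)},\quad \omega=\mathbf E(V_1-p)^++\lambda\mathbf E(p-C_1)^+.$$
Let $\Sigma=\Sigma_V+\lambda\Sigma_C$, where $\Sigma_V$ and $\Sigma_C$ are the covariance matrices of
$$\big((1-\theta)\mathbf 1\{V_1>p\},(V_1-p)^+\big)\quad\text{and}\quad\big(\theta\mathbf 1\{C_1\le p\},(p-C_1)^+\big).$$
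Our first result concerns the markets $\alpha(N)=(N,\lfloor\lambda N\rfloor)$.

**Theorem 1.** *Assume* (A1) *and* (A2).

(i) *The growing market can be constructed together with a planar Wiener process $(\Gamma^{(1)},\Gamma^{(2)})$ with covariance matrix $\Sigma$ so that, almost surely,*
$$K_{\alpha(N)}=Nu+\Gamma^{(1)}(N)+O(\ln^6N),\qquad W_{\alpha(N)}=N\omega+\Gamma^{(2)}(N)+O(\ln^2N).$$

(ii) *For every coupling with such a Wiener process, almost surely neither remainder is $o(\ln N)$.*

The proof first writes $K_{\alpha(N)}-Nu$ as $X_N+h(N,Z_N)$, up to a small error. Here $X$ and $Z$ are correlated Gaussian random walks, $Z$ represents excess demand at the price $p$, and $h$ is a rough random function. The term $h(N,Z_N)$ is typically of order $N^{1/4}$. We remove it gradually, paying at each stage only for the part that could be estimated from the observed quantities. That part is small because $Z$ is not observed.

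To let the ratio vary, put $\mathscr A_1=\mathscr A$ and
$$\mathscr A_\beta=\{(N,M)\in\mathscr A:|M-\lambda N|\le N^\beta\},\qquad 0<\beta<1.$$
Define
$$r_\beta(N)=\begin{cases}N^{\beta/2}(\ln N)^{1/2},&0<\beta<1/2,\\ N^{1/4}(\ln\ln N)^{1/2},&\beta=1/2,\\ N^{1/4}(\ln N)^{1/2}(\ln\ln N)^{1/4},&1/2<\beta\le1.\end{cases}$$
For a family $\Gamma=\{\Gamma_\alpha\}$ on the same probability space as the market, let
$$\mathcal R_\beta(\Gamma)=\limsup_{N\to\infty}\ \max_{M:\,\alpha=(N,M)\in\mathscr A_\beta}\frac{|K_\alpha-\Gamma_\alpha|}{r_\beta(N)}.$$

**Theorem 2.** *Assume* (A1) *and* (A2), *and let $0<\beta\le1$.*

(i) *The growing market can be constructed together with a jointly Gaussian family $\Gamma$ such that $\mathcal R_\beta(\Gamma)<\infty$ a.s.*

(ii) *For every jointly Gaussian family $\Gamma$, with arbitrary means and covariances, and every coupling of it with the growing market, $\mathcal R_\beta(\Gamma)>0$ a.s.*

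**Remark 1.** The samples in [14] form triangular arrays and are not required to be nested, so Theorem 2(ii) does not contradict that paper. Nor does it limit the accuracy of the normal approximation for a single market. The welfare bound $O(\ln N)$ in [14], which is smaller than ours, also concerns triangular arrays.

**Remark 2.** Theorem 1 places the best power of $\ln N$ for the quantity traded between $1$ and $6$; we do not determine it. In Theorem 2 with $\beta>1/2$, the upper bound is the classical Bahadur–Kiefer argument, and the lower bound is an analogue of the result of [7] that allows an arbitrary Gaussian family.

## 2 Applications and extensions

Theorem 1 describes the growth of trade over short periods. Fix $0<\kappa<1$ and put $a_N=\lfloor N^\kappa\rfloor$. The theorem on Wiener increments in [5, Theorem 1.2.1] gives
$$\max_{1\le n\le N-a_N}\frac{|K_{\alpha(n+a_N)}-K_{\alpha(n)}-ua_N|}{\sqrt{2\Sigma_{11}(1-\kappa)a_N\ln N}}\longrightarrow1\quad\text{a.s.}$$
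An approximation with error $N^{1/4}(\ln N)^{1/2}$ would give this only for $\kappa>1/2$.

The quantity $K_\alpha$ is also the number of valuations among the $M$ largest members of the pooled sample. For $M=N$ this is the statistic of the two-sample median test. Theorem 1 is therefore a strong invariance principle for that statistic, with polylogarithmic error, under every fixed pair $F,G$ satisfying (A1).

Finally, as observed in [14], many mechanisms trade efficiently with respect to monotone transformations of valuations and costs. Both theorems apply to the quantity they trade, provided the transformed distributions satisfy our assumptions.

## 3 Proofs of the main results

The letters $c,C$ denote positive non-random constants, and $\|\cdot\|_q$ is the $L^q$ norm. Estimates written with $O$ or $o$ hold almost surely and uniformly over the markets considered. Successive couplings are joined by means of regular conditional distributions.

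We begin with three known facts. First, by the theorem of Komlós, Major and Tusnády [12], there is a construction with independent Brownian sheets $\mathcal W_1,\mathcal W_2$ and Kiefer processes $\mathcal K_i(t,x)=\mathcal W_i(t,x)-x\mathcal W_i(t,1)$ such that, uniformly in $x$,
$$\begin{aligned}D_N(x)&:=\#\{i\le N:V_i>x\}=N(1-F(x))-\mathcal K_1(N,F(x))+O(\ln^2N),\\ S_M(x)&:=\#\{j\le M:C_j\le x\}=MG(x)+\mathcal K_2(M,G(x))+O(\ln^2M).\end{aligned}\tag{1}$$

Second, almost surely for all large $n$, the increment of a Brownian sheet over any rectangle $Q\subset[0,n^2]\times[-n^2,n^2]$ of area $|Q|$ satisfies
$$|\mathcal W(Q)|\le C\sqrt{(1+|Q|)\ln n}.\tag{2}$$
This follows from Gaussian tail bounds on a grid of mesh $n^{-3}$, the maximal inequality for sheets and the Borel–Cantelli lemma; see [5, Chapter 1].

Third, two random sequences whose laws agree on the tail $\sigma$-field can be coupled to coincide eventually (Goldstein [9]). A random walk has a trivial tail $\sigma$-field, by the Hewitt–Savage law. Hence:

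**(G)** *A sequence whose law is absolutely continuous with respect to that of a Gaussian random walk can be coupled to coincide eventually with a copy of that walk.*

Almost surely, $D_N-S_M$ decreases from $N$ to $-M$ in unit steps. Let $P_\alpha$ be its smallest zero, and put $\Psi_\alpha(x)=\int_x^\infty D_N+\int_{-\infty}^xS_M$. Then
$$K_\alpha=D_N(P_\alpha)=S_M(P_\alpha)=\max_x\big(D_N(x)\wedge S_M(x)\big),\qquad W_\alpha=\Psi_\alpha(P_\alpha)=\min_x\Psi_\alpha(x).\tag{3}$$
Let $p_\alpha$ solve $N(1-F(x))=MG(x)$. By (A2), these points lie in a compact subset of the interior of both supports. The law of the iterated logarithm for empirical distribution functions therefore gives
$$P_\alpha-p_\alpha=O\big(\sqrt{\ln\ln N/N}\big).\tag{4}$$

Define the Wiener processes $\xi(t)=-\mathcal K_1(t,F(p))$ and $\eta(t)=\mathcal K_2(t,G(p))$, and put
$$X_n=(1-\theta)\xi(n)+\theta\eta(\lambda n),\qquad Z_n=\xi(n)-\eta(\lambda n),$$
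$$\zeta_n=-\int_p^\infty\mathcal K_1(n,F(x))\,dx+\int_{-\infty}^p\mathcal K_2(\lambda n,G(x))\,dx.$$
The walk $(X,\zeta)$ has covariance matrix $\Sigma$. The walk $(X,Z,\zeta)$ has non-singular covariance, since $(V_1-p)^+$ is not a function of $\mathbf 1\{V_1>p\}$.

We will describe the linearisation error using independent Brownian sheets $\mathbb A,\mathbb B$ on $[0,\infty)\times\mathbb R$, with variances $1$ and $\theta(1-\theta)$ per unit area. Put $A_n(y)=\mathbb A(n,y/n)$ and $B_n(y)=\mathbb B(n,y/n)$. Let $y_n(z)$ be the root of $y+A_n(y)=z$ nearest to $z$, taking the smaller in a tie, and set
$$h(n,z)=B_n(y_n(z)).$$

For large $n$, $n\le n'\le2n$ and $|y|,|y'|\le n^2$, (2) gives
$$|A_n(y)-A_{n'}(y')|+|B_n(y)-B_{n'}(y')|\le C\sqrt{\big(1+|y-y'|+(n'-n)|y|/n\big)\ln n}.\tag{5}$$
By the intermediate value theorem, $|y_n(z)-z|\le C\sqrt{(|z|+\ln n)\ln n}$ for $|z|\le n$. In particular,
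$$h(n,z)=B_n(z)+O(n^{0.14}),\qquad |z|\le n^{0.52}.\tag{6}$$
For $|z|,|z'|\le n$, put $b=|z-z'|+(n'-n)|z|/n+\ln n$. Subtracting the equations for the two roots and using (5) gives $|y_n(z)-y_{n'}(z')|\le Cb$. A second use of (5) gives
$$|y_n(z)-y_{n'}(z')-(z-z')|+|h(n,z)-h(n',z')|\le C\sqrt{b\ln n}.\tag{7}$$

**Lemma 1.** *The sheets $\mathbb A,\mathbb B$ can be chosen independent of $(\xi,\eta,\zeta)$ so that, for $0<\beta\le0.51$ and $\alpha\in\mathscr A_\beta$,*
$$K_\alpha=(1-\theta)(Nu+\xi(N))+\theta(Mv+\eta(M))+h(N,Z_\alpha)+O(e_N),\tag{8}$$
*where $Z_\alpha=Nu-Mv+\xi(N)-\eta(M)$ and $e_N=\ln^2N+N^{2\beta-1}$.*

*Proof.* Write $\mathcal W_1(t;\phi)=\int_0^1\phi(x)\,d_x\mathcal W_1(t,x)$. The processes $\xi(t)$, $\mathcal W_1(t,1)$ and $\int_p^\infty\mathcal K_1(t,F(x))\,dx$ have this form, for three bounded functions $\phi$. Let $\Pi$ be the orthogonal projection onto the span of these functions. With an independent sheet $\widetilde{\mathcal W}$, set
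$$\mathcal W_1'(t;\phi)=\mathcal W_1(t;\phi-\Pi\phi)+\widetilde{\mathcal W}(t;\Pi\phi).$$
This is a Brownian sheet independent of the three processes.

The range of $\Pi$ has an orthonormal basis of bounded functions. Hence the increments of $\mathcal W_1'(t,\cdot)$ and $\mathcal K_1(t,\cdot)$ over an interval of length $x$ differ by $O(x\sqrt{t\ln t})$. Construct $\mathcal W_2'$ in the same way, extend both sheets independently to the whole line, and put
$$\mathbb W_1(t,x)=\mathcal W_1'(t,F(p)+\theta x)-\mathcal W_1'(t,F(p)),$$
$$\mathbb W_2(t,x)=\mathcal W_2'(\lambda t,G(p)+(1-\theta)x/\lambda)-\mathcal W_2'(\lambda t,G(p)).$$

Let $x=P_\alpha-p$ and $y=N(f(p)+\lambda g(p))x$. By (4), $x=O(N^{\beta-1}+\sqrt{\ln N/N})$. Thus $Nx^2$, $N^\beta|x|$ and $|x|\sqrt{N\ln N}$ are all $O(e_N)$. Expanding $F$ and $G$ at $p$ in (1), and using (2) and (3), we get
$$K_\alpha=Nu+\xi(N)-\theta y-\mathbb W_1(N,y/N)+O(e_N),$$
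$$K_\alpha=Mv+\eta(M)+(1-\theta)y+\mathbb W_2(N,y/N)+O(e_N).$$

The sheets $\mathbb A=\mathbb W_1+\mathbb W_2$ and $\mathbb B=\theta\mathbb W_2-(1-\theta)\mathbb W_1$ are uncorrelated and have the required variances. Subtracting the two equations gives $y+A_N(y)=Z_\alpha+O(e_N)$. By (5), $y=y_N(Z_\alpha)+O(e_N)$ and $B_N(y)=h(N,Z_\alpha)+O(e_N)$. Averaging the equations with weights $1-\theta$ and $\theta$ gives (8). ∎

The next lemma bounds the cost of a coupling by a conditional velocity. This device is known; see Otto and Villani [16] and, for normal approximation, Bonis [3].

**Lemma 2.** *Let $Y^s=(Y_i^s)_{i\ge1}$, $s\ge0$, be random sequences. Suppose each map $s\mapsto Y_i^s$ has a square integrable Lipschitz constant and equals $Y_i^\infty$ beyond a non-random point. Then $Y^0$ can be coupled with a copy $\widetilde Y$ of $Y^\infty$ so that, for all $i$ and $1\le q<\infty$,*
$$\|\widetilde Y_i-Y_i^0\|_q\le\int_0^\infty\big\|\mathbf E(\partial_sY_i^s\mid Y^s)\big\|_q\,ds.$$

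*Proof.* First consider finitely many coordinates. By the chain rule, their laws $\mathcal L_s$ solve $\partial_s\mathcal L_s+\operatorname{div}(\mathbf v_s\mathcal L_s)=0$, where $\mathbf v_s(y)=\mathbf E(\partial_sY^s\mid Y^s=y)$. The superposition principle [1, Theorem 8.2.1] states that a weakly continuous solution with $\iint|\mathbf v_s|^2d\mathcal L_s\,ds<\infty$ is the family of marginals of a random solution of $\dot y=\mathbf v_s(y)$. Apply Minkowski's inequality to that solution. Conditioning on all the coordinates can only increase the resulting bound.

Now extend the coupling of the first $d$ coordinates to a coupling of the full sequences. These couplings are tight, because their marginals are fixed. Every weak limit point as $d\to\infty$ satisfies the bounds, by Fatou's lemma. ∎

The following proposition is the main step.

**Proposition 1.** *Let $(X,Z,\zeta)$ be a centred Gaussian random walk with non-singular covariance, and let $h$ be an independent random function. Suppose that, almost surely for all large $k$,*
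$$|h(n,z)-h(n',z')|\le c_0k^{3/4}\big(|z-z'|^{1/2}+2^{-k/4}|n-n'|^{1/2}\big)+c_0k\tag{9}$$
*whenever $n,n'\in[2^k,2^{k+1}]$ and $|z|,|z'|\le\sqrt{k2^k}$, where $c_0$ is non-random. Then an extension of the probability space carries a copy $(X^*,\zeta^*)$ of $(X,\zeta)$ such that $\zeta_n^*=\zeta_n$ eventually and*
$$X_n+h(n,Z_n)=X_n^*+O(\ln^6n).$$

*Proof. Step 1: smoothing.* The first term on the right of (9) is a metric $d_k$. For $n\in[2^k,2^{k+1}]$ and $z\in\mathbb R$, let
$$h_k(n,z)=\inf\{h(n',z')+d_k((n,z),(n',z'))\},$$
the infimum being over the domain in (9), with $z'$ rational. If (9) fails for $k$, set $h_k=0$ instead. Then $h_k$ is always $1$-Lipschitz for $d_k$. For large $k$ it is within $c_0k$ of $h$ on that domain.

Choose a real Schwartz function $\varphi$ whose Fourier transform is $1$ on $[-1,1]$. The transform of $\psi=-(x\varphi)'$ vanishes on $[-1,1]$. Put
$$H_{k,R}(n,z)=\int h_k(n,z-Rx)\varphi(x)\,dx,\qquad \dot H_{k,R}=R\,\partial_RH_{k,R}=\int h_k(n,z-Rx)\psi(x)\,dx.$$
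The Lipschitz property of $h_k$ gives
$$|H_{k,R}-h_k|+|\dot H_{k,R}|\le Ck^{3/4}R^{1/2}.\tag{10}$$
If $R^2\le2^{k+1}$, it also gives, for both $H=H_{k,R}$ and $H=\dot H_{k,R}$,
$$|H(n,z)-H(n',z')|\le Ck^{3/4}R^{-1/2}\big(|z-z'|+|n-n'|^{1/2}\big).\tag{11}$$

Averaging over a standard normal variable $\mathcal N$, with $h$ fixed, we have
$$|\mathbf E_{\mathcal N}\dot H_{k,R}(n,z+\tau R\mathcal N)|\le Ck^{3/4}R^{1/2}e^{-\tau^2/4},\qquad\tau\ge1.\tag{12}$$
Indeed, averaging replaces $\psi$ by a kernel with integral zero and transform $\hat\psi(t)e^{-\tau^2t^2/2}$. This transform and its second derivative have $L^1$ norms at most $Ce^{-\tau^2/4}$. The kernel is therefore bounded by $Ce^{-\tau^2/4}/(1+x^2)$, which gives (12).

*Step 2: an interpolation.* For $k\ge1$, let $\mathcal D_k$ consist of the following $2^k$ functionals of a sequence $x$:

- $\Delta x=x_{2^{k+1}}-x_{2^k}$, of length $\ell=2^k$;
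- $\Delta x=2x_{t+\ell/2}-x_t-x_{t+\ell}$, of length $\ell$, for each dyadic interval $[t,t+\ell]\subset[2^k,2^{k+1}]$ with $\ell\ge2$.

The indices used by $\Delta$ are its *nodes*. For a standard Gaussian walk $x$, the variables $\ell^{-1/2}\Delta x$ are independent standard normals, independent of $x_1,x_2$. Any sequence is determined by $x_1,x_2$ and all the $\Delta x$. For $2\le n\le2^{k+1}$, the difference $x_n-x_2$ is a combination of at most $2k$ functionals from $\mathcal D_1,\dots,\mathcal D_k$, with coefficients in $[0,1]$.

Let $\chi(x)=1\wedge(2-x)^+$. For $s\ge0$ and $\Delta\in\mathcal D_k$, define
$$s_k=(s\vee k^{-4})\wedge k^42^k,\qquad R=s_k/\ell,\qquad b_\Delta^s(z)=\chi(k^4R/\ell)\,\Delta\{H_{k,R}(n,z_n)\}.$$
Thus functionals of shorter length are smoothed more. On the support of the cutoff, $R^2=s_kR/\ell\le2^{k+1}$. Hence (11) gives
$$\begin{aligned}\ell^{-1/2}|b_\Delta^s(z)|&\le Ck^{3/4}s_k^{-1/2}\big(\operatorname{osc}_\Delta z+\ell^{1/2}\big),\\ \ell^{-1/2}|b_\Delta^s(z)-b_\Delta^s(z')|&\le Ck^{3/4}s_k^{-1/2}\sup_n|z_n-z_n'|,\end{aligned}\tag{13}$$
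where $\operatorname{osc}_\Delta$ is the oscillation over the nodes.

Let $Y^s$ consist of $X_1,X_2$, all the $\zeta_n$, and the variables $Y_\Delta^s=\Delta X+b_\Delta^s(Z)$. At $s=0$ the cutoff equals $1$ and $R\le1$. By (10) and the law of the iterated logarithm for $Z$,
$$Y_\Delta^0=\Delta\{X_n+h(n,Z_n)\}+O(k).\tag{14}$$
At the other end, (13) and $\sum_{\Delta\in\mathcal D_k}\ell=(k+1)2^k$ give
$$\mathbf E\sum_k\sum_{\Delta\in\mathcal D_k}\ell^{-1}b_\Delta^\infty(Z)^2\le C\sum_kk^{-3/2}<\infty.\tag{15}$$

*Step 3: the conditional velocity.* We claim that, for $\Delta\in\mathcal D_k$ and almost every $s\in(k^{-4},k^42^k)$,
$$\big\|\mathbf E(s\,\partial_sY_\Delta^s\mid Y^s)\big\|_k\le Ck^4.\tag{16}$$
Outside this range of $s$ the derivative is zero. We will choose a large constant $c_1\ge2$, and then a much larger constant $c_2$.

By (11), $\|s\,\partial_sY_\Delta^s\|_{2k}\le Ck^{5/4}\sqrt{\ell/R}$. This proves (16) if $\ell/R\le c_2k^{11/2}$. Otherwise the cutoff is locally equal to $1$, and
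$$s\,\partial_sY_\Delta^s=\Delta\{\dot H_{k,R}(n,Z_n)\}.$$
If also $R\le1$, then (10) proves (16). We may therefore assume that $R>1$ and $\ell/R>c_2k^{11/2}$.

If $\ell\le R^2$, let $\Phi=\Delta\{\dot H_{k,R}(n,Z_n)\}$ and let $t_0$ be a node of $\Delta$. If $\ell>R^2$, treat each node $t_0$ separately, with $\Phi=\dot H_{k,R}(t_0,Z_{t_0})$. In both cases $\Phi$ involves only times within $R^2$ of $t_0$. By (11) or (10), respectively,
$$\|\Phi\|_{2k}\le Ck^{5/4}\sqrt{\ell/R}.\tag{17}$$
It suffices to show that $\|\mathbf E(\Phi\mid Y^s)\|_k\le Ck^4$.

Put $T=\lceil c_1kR^2\rceil$ and $J=(t_0-T,t_0+T)$. Since $R^2=sR/\ell\le2^kk^{-3/2}/c_2$, we have $T\le2^{k-1}$ for large $c_2$. Let $\bar Z$ equal $Z$ outside $J$ and be linear across $J$.

By non-singularity, $X$ is the sum of $\sigma U$ and a linear combination of $Z$ and $\zeta$. Here $\sigma>0$, and $U$ is a standard Gaussian walk independent of $(Z,\zeta,h)$. For each functional $\Delta'$, of length $\ell'$, set
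$$\mu_{\Delta'}=\frac{b_{\Delta'}^s(Z)-b_{\Delta'}^s(\bar Z)}{\sigma\sqrt{\ell'}}.$$
This vanishes unless $\Delta'$ has a node in $J$. In that case $\Delta'\in\mathcal D_{k'}$ with $|k'-k|\le1$, and $s_{k'}\ge cs$.

To bound $\mu$, let
$$\Xi=1+\max_{n<n'\le2^{k+2}}\frac{|Z_{n'}-Z_n|}{\sqrt{n'-n}}.$$
Summing over the pairs gives $\mathbf Ee^{c\Xi^2}\le C4^k$, and so $\|\Xi\|_{8k}\le C\sqrt k$. The corresponding maximum for $\bar Z$ is at most $3\Xi$, and $\sup|Z-\bar Z|\le C\Xi\sqrt T$.

For each length $\ell'\le T$, at most $CT/\ell'$ of the $\mu_{\Delta'}$ are non-zero; use the first bound in (13) for them. For each length $\ell'>T$, at most $C$ are non-zero; use the second. Each length thus contributes at most $Ck^{3/2}\Xi^2T/s$ to $|\mu|^2=\sum\mu_{\Delta'}^2$. There are at most $k+1$ lengths, so
$$|\mu|\le\varepsilon\Xi,\qquad\varepsilon=Ck^{7/4}\sqrt{R/\ell}.\tag{18}$$
The constant here does not depend on $c_2$. We can therefore make $k\varepsilon$ as small as we wish by increasing $c_2$.

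Now define a probability measure $\mathbf P^0$ with density
$$\mathcal E=\exp\Big(-\sum_{\Delta'}\mu_{\Delta'}\frac{\Delta'U}{\sqrt{\ell'}}-\frac{|\mu|^2}2\Big).$$
Let $X^0$ have the same first two terms as $X$, and let $\Delta'X^0=\Delta'X+\sigma\sqrt{\ell'}\mu_{\Delta'}$. Conditionally on $(Z,\zeta,h)$, this is a finite-dimensional Gaussian shift. Hence the law of $(X^0,Z,\zeta,h)$ under $\mathbf P^0$ is that of $(X,Z,\zeta,h)$ under $\mathbf P$. Moreover,
$$Y_{\Delta'}^s=\Delta'X^0+b_{\Delta'}^s(\bar Z),$$
so $Y^s$ is measurable with respect to $\mathcal G=\sigma(X^0,\bar Z,\zeta,h)$.

Under $\mathbf P^0$ and given $\mathcal G$, the component of $Z$ independent of $(X^0,\zeta)$ is a non-degenerate Gaussian bridge across $J$. Each $Z_n$ with $|n-t_0|\le R^2$ is therefore conditionally normal, with variance at least $cT$. By (12), the variable $\bar\Phi=\mathbf E^0(\Phi\mid\mathcal G)$ satisfies
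$$|\bar\Phi|\le Ck^{3/4}R^{1/2}e^{-cc_1k}\le C$$
for a sufficiently large $c_1$. Bayes' formula gives $\mathbf E((\Phi-\bar\Phi)\mathcal E\mid\mathcal G)=0$. Consequently
$$\|\mathbf E(\Phi\mid Y^s)\|_k\le\|\mathbf E(\Phi\mid\mathcal G)\|_k\le C+\|\Phi-\bar\Phi\|_{2k}\,\|1-\mathcal E\|_{2k}.\tag{19}$$

Conditioning on $(Z,\zeta,h)$ and using (18), we find, for large $c_2$,
$$\|\ln\mathcal E\|_{4k}\le Ck\varepsilon,\qquad \mathbf E\,\mathcal E^{4k}\le\mathbf Ee^{8k^2\varepsilon^2\Xi^2}\le C4^k.$$
Since $|1-\mathcal E|\le|\ln\mathcal E|(1+\mathcal E)$, it follows that
$$\|1-\mathcal E\|_{2k}\le Ck^{11/4}\sqrt{R/\ell}.$$
Substitute this and (17) into (19). The powers of $\ell/R$ cancel, and (16) follows.

*Step 4: the coupling.* Lemma 2 and (16) provide a copy $\widetilde Y$ of $Y^\infty$ with the same coordinates $X_1,X_2,\zeta_n$ as $Y^0$, and with
$$\|\widetilde Y_\Delta-Y_\Delta^0\|_k\le Ck^4\ln(k^82^k)\le Ck^5.$$
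The probability that this difference exceeds $4Ck^5$ in modulus is at most $4^{-k}$. As $|\mathcal D_k|=2^k$, its maximum over $\mathcal D_k$ is $O(k^5)$.

Let $\widetilde X$ be the sequence starting with $X_1,X_2$ for which $\Delta\widetilde X=\widetilde Y_\Delta$. By (14) and the reconstruction in Step 2,
$$\widetilde X_n=X_n+h(n,Z_n)+O(\ln^6n).$$
By (15), conditionally on $(Z,\zeta,h)$, the family $Y^\infty$ arises from a square summable shift of the normalised coefficients of $U$. The Cameron–Martin theorem shows that the law of $(\widetilde X,\zeta)$ is absolutely continuous with respect to that of $(X,\zeta)$. Now apply (G). ∎

*Proof of Theorem 1.* (i) By (2), (7) and Lemma 1,
$$K_{\alpha(N)}=Nu+X_N+h(N,Z_N)+O(\ln^2N).$$
For $\alpha=\alpha(N)$, the convexity of $\Psi_\alpha$, together with (3) and (4), gives
$$0\le\Psi_\alpha(p)-W_\alpha\le|P_\alpha-p|\,|D_N(p)-S_M(p)|=O(\ln N).$$
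Integrating (1) then yields $W_{\alpha(N)}=N\omega+\zeta_N+O(\ln^2N)$. Since (7) implies (9), Proposition 1 applies. Interpolate $(X^*,\zeta^*)$ by independent Brownian bridges to obtain the Wiener process.

(ii) By (3), $K_{\alpha(N)}$ is non-decreasing. Divide $[2^k,2^{k+1}]$ into intervals of length $L=\lfloor\varepsilon k\rfloor$. Independently on each, $tu+\Gamma^{(1)}(t)$ falls by at least $L$ with probability at least $e^{-CL}$. For small $\varepsilon>0$, the Borel–Cantelli lemma shows that some interval has such a fall for every large $k$. At one of its endpoints the error is at least $L/2$. Welfare is also non-decreasing, so the same argument applies to it. ∎

The lower bounds in Theorem 2 use the following consequence of Gaussian concentration and Sudakov's inequality; see [13, Chapter 3] for both.

**Lemma 3.** *Let $(U_t)_{t\in\mathcal T}$ be a finite jointly Gaussian family, where $\mathcal T=\mathcal T_1\cup\dots\cup\mathcal T_m$, and let $2\le m_0\le m$. Call $\mathcal S\subset\mathcal T$ admissible if it is one of the $\mathcal T_i$ or has at most $m_0$ elements. If $a>0$ and*
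$$\mathbf P\Big(\max_{t\in\mathcal S}|U_t|\le a\Big)\ge\pi>0$$
*for every admissible $\mathcal S$, then $\mathbf E\max_{\mathcal T}|U_t|\le C_\pi a\sqrt{\ln m/\ln m_0}$, where $C_\pi$ depends only on $\pi$.*

*Proof.* Each $U_t$ has standard deviation at most $a/\pi$. Concentration then gives $\mathbf E\max_{\mathcal S}|U_t|\le Ca$ for admissible $\mathcal S$, with $C$ depending on $\pi$.

Take a maximal $d$-separated set $\mathcal S$ for the pseudometric $\operatorname{Var}^{1/2}(U_t-U_{t'})$, with $d=C'a/\sqrt{\ln m_0}$. If it contained $m_0$ points, Sudakov's inequality for those points would give $cd\sqrt{\ln m_0}\le2Ca$. For large $C'$ this is impossible, so $\mathcal S$ is admissible.

Let $t^*\in\mathcal S$ be nearest to $t$. Each variable $\max_{t\in\mathcal T_i}|U_t-U_{t^*}|$ has mean at most $2Ca$ and sub-Gaussian deviations with parameter $d$. Hence $\mathbf E\max_{\mathcal T}|U_t|\le3Ca+d\sqrt{2\ln m}$. ∎

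*Proof of Theorem 2.* (i) Let $\beta<1/2$. By (2), (7) and (8),
$$K_\alpha-K_{\alpha(N)}=\theta v(M-\lambda N)+O(r_\beta(N)).$$
By Theorem 1, we can take $\Gamma_\alpha=Nu+\theta v(M-\lambda N)+\Gamma^{(1)}(N)$.

Let $\beta>1/2$, and put $\theta_\alpha=Nf(p_\alpha)/(Nf(p_\alpha)+Mg(p_\alpha))$. Write $K_\alpha=(1-\theta_\alpha)D_N(P_\alpha)+\theta_\alpha S_M(P_\alpha)$ and expand (1) at $p_\alpha$. The deterministic terms linear in $P_\alpha-p_\alpha$ cancel. By (2) and (4), the Gaussian family
$$\Gamma_\alpha=N(1-F(p_\alpha))-(1-\theta_\alpha)\mathcal K_1(N,F(p_\alpha))+\theta_\alpha\mathcal K_2(M,G(p_\alpha))$$
has error $O(\sqrt{N|P_\alpha-p_\alpha|\ln N}+\ln^2N)=O(r_1(N))$ on all of $\mathscr A$.

Let $\beta=1/2$ and $N\in[2^k,2^{k+1}]$. For large $k$, the points $Z_\alpha/N$ and $Z_N/N$ are within $C2^{-k/2}$ of each other and within $C\sqrt k\,2^{-k/2}$ of zero. Cover this range by $O(\sqrt k)$ intervals of length $2^{-k/2}$. By the maximal inequality, the probability that $\mathbb B(t,\cdot)$ oscillates by more than $C2^{k/4}\sqrt{\ln k}$ on a given interval, for some $t\le2^{k+1}$, is at most $Ck^{-3}$. With (6), this gives
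$$h(N,Z_\alpha)=B_N(Z_N)+O(r_{1/2}(N)).$$

Let $\phi_n$ interpolate $B_n(Z_n)$ linearly between the points $n=j^{10}$. By (5), $\phi_n=B_n(Z_n)+O(n^{0.23})$ and $\phi_{n+1}-\phi_n=O(n^{-0.67})$. These increments are square summable and depend only on $(Z,\mathbb B)$. By the Cameron–Martin theorem and (G), $(X+\phi,Z)$ eventually coincides with a copy $(X^*,Z^*)$ of $(X,Z)$.

Put $N'=\lfloor M/\lambda\rfloor$. We have $\xi(n)=X_n+\theta Z_n$, $\eta(\lambda n)=X_n-(1-\theta)Z_n$ and $\phi_{N'}-\phi_N=O(1)$. Thus (8) shows that
$$\Gamma_\alpha=(1-\theta)(Nu+X_N^*)+\theta(Mv+X_{N'}^*)+\theta(1-\theta)(Z_N^*-Z_{N'}^*)$$
has the required accuracy.

(ii) Since $\mathscr A_\beta$ increases with $\beta$, we may assume that $\beta\le0.51$. For each small $\delta>0$, we construct a sequence of finite families of linear functionals $(L_t)_{t\in\mathcal T}$, indexed as in Lemma 3. Each $L_tK$ is a signed sum of eight values of $K$ in $\mathscr A_\beta$, divided by a number of order $r_\beta(N)$ for fixed $\delta$. The markets involved tend to infinity along the sequence. We will show that
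$$\mathbf P\Big(\max_{\mathcal T}|L_tK|\ge c\Big)\to1,\qquad \inf_{\mathcal S\text{ admissible}}\mathbf P\Big(\max_{\mathcal S}|L_tK|\le a\Big)\to1,\tag{20}$$
where $a=a(\delta)>0$, $a\sqrt{\ln m/\ln m_0}\le C\delta^{1/4}$, and $c,C$ do not depend on $\delta$.

This suffices. If $\mathbf P(\mathcal R_\beta(\Gamma)=0)=2\pi>0$, then $\max_{\mathcal T}|L_tK-L_t\Gamma|\to0$ on that event. Far enough along the sequence, Lemma 3 applies to $U_t=L_t\Gamma$ with $2a$ in place of $a$. It gives
$$c\pi/2\le\mathbf E\max_{\mathcal T}|L_t\Gamma|\le2CC_\pi\delta^{1/4},$$
which is false for small $\delta$.

For a positive integer $w$, put $w'=\lfloor\lambda w\rfloor$ and $M=\lfloor\lambda n\rfloor+d$, and define
$$\square(n,d)=K_{(n+w,M+w')}-K_{(n+w,M)}-K_{(n,M+w')}+K_{(n,M)}.$$
The first two terms of (8) cancel in this sum. At its four corners,
$$Z_\alpha=Z_n-vd+\iota uw+O\big(\sqrt{(w+d)\ln n}\big),\qquad\iota=0,1,-1,0\text{ respectively}.\tag{21}$$
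We also use an elementary computation. If $B$ is a two-sided Wiener process and $Q(z)=2B(z)-B(z+uw)-B(z-uw)$, then
$$\operatorname{Var}(Q(z)-Q(z'))\asymp|z-z'|\wedge w.\tag{22}$$

*The case $\beta<1/2$.* Let $n\to\infty$, and set
$$\nu=\tfrac12\min(\beta,\tfrac12-\beta),\quad m=\lfloor n^\nu\rfloor,\quad w=\Big\lfloor\frac{n^\beta}{2+2\lambda}\Big\rfloor,\quad\tau=\Big\lceil\frac{w^2}{\ln m}\Big\rceil.$$
For $0\le j\le m$, put $n_j=n+j\tau$ and $z_j=Z_{n_j}-Z_n$. Take
$$L_jK=\frac{\square(n_j,0)-\square(n_{j-1},0)}{\sqrt{w\ln m}},\qquad\mathcal T_j=\{j\},\qquad m_0=\lceil m^\delta\rceil,\qquad 1\le j\le m.$$

We have $z_j=O(w\sqrt m)$ and $m\tau/\sqrt n\le wn^{-\nu}$. Put $y_0=y_n(Z_n)$. By (7) and (21), the corners of $\square(n_j,0)$ satisfy
$$y_N(Z_\alpha)=y_0+z_j+\iota uw+O(w^{3/4}).$$
Then (5) and (8) give $\square(n_j,0)=Q(z_j)+o(\sqrt w)$, where $Q$ is formed from $B=B_n(y_0+\cdot)-B_n(y_0)$. This $B$ is a Wiener process independent of $Z$.

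For admissible $\mathcal S$, with probability tending to one,
$$\max_{\mathcal S}|z_j-z_{j-1}|\le C\sqrt{\tau\ln m_0}\le C\sqrt\delta\,w.$$
Conditioning on $Z$, (22) and a union bound give the second part of (20), with $a=C\delta^{3/4}$.

For a small constant $c\le1/4$, with probability tending to one, at least $m^{0.9}$ indices satisfy $cw\le|z_j-z_{j-1}|\le2cw$. The expected number of ordered pairs $(i,j)$ with $|z_i-z_j|\le3w$, including $i=j$, is at most $Cm^{3/2}\sqrt{\ln m}$. Their number is therefore at most $m^{1.6}$ with probability tending to one.

By Turán's theorem, we can then choose at least $m^{0.2}$ of those indices so that the $z_j$ are more than $3w$ apart. The corresponding variables $Q(z_j)-Q(z_{j-1})$ use disjoint increments of $B$. Given $Z$, they are independent centred normals with variances of order $w$. This proves the first part of (20).

*The cases $\beta\ge1/2$.* Let $m\to\infty$. Put $\rho=1/\ln m$ if $\beta=1/2$, and $\rho=\delta$ if $\beta>1/2$. For each $m<k\le2m$, set
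$$n=2^k,\quad n'=\lceil(1+\rho)n\rceil,\quad w=\Big\lfloor\frac{\sqrt{\rho n\ln m}}{2+2\lambda}\Big\rfloor,\quad\gamma_k=n\Big(\frac{Z_{n'}}{n'}-\frac{Z_n}n\Big).$$
The sequence $Z_n/n$ has independent increments. Thus the $\gamma_k/w$ are independent centred normals with variances of order $1/\ln m$, uniformly in small $\delta$. With probability tending to one,
$$|\gamma_k|\le Cw\ \text{ for all }k,\qquad|\gamma_k|\ge cw\ \text{ for at least }m^{0.9}\text{ values of }k.\tag{23}$$

If $\beta=1/2$, use only the offset $d=0$. If $\beta>1/2$, use $d=j\lceil n^{1/2+\nu}\rceil$ for $1\le j\le n^\nu$, where now $\nu=(\beta-1/2)/3$. Write
$$Q(t,x,b)=2\mathbb B(t,x)-\mathbb B(t,x+b)-\mathbb B(t,x-b).$$
By (5), (6), (8) and (21),
$$\square(n',\lfloor dn'/n\rfloor)-\square(n,d)=\Theta_{k,d}+O(n^{0.14}),\tag{24}$$
where, with $x=(Z_n-vd)/n$,
$$\Theta_{k,d}=Q(n',x+\gamma_k/n,uw/n')-Q(n,x,uw/n).$$
Given $Z$, the $\Theta_{k,d}$ are jointly Gaussian and centred. Replacing $n'$ by $n$ in the last display changes $\Theta_{k,d}$ by a variable of variance at most $C\rho w$. By (22),
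$$c(|\gamma_k|\wedge w)-C\rho w\le\operatorname{Var}(\Theta_{k,d}\mid Z)\le C(|\gamma_k|\wedge w)+C\rho w.\tag{25}$$

For $\beta=1/2$, define $L_kK$ by dividing the left side of (24) by $\sqrt{w\ln m}$. Take singleton groups and $m_0=\lceil m^\delta\rceil$. As in the first case, (25) gives the second part of (20) with $a=C\delta^{3/4}$.

For the first part, condition on $Z$ and consider an index with $|\gamma_k|\ge cw$. The contribution to $\Theta_{k,0}$ from the sheet over times $(3n/4,n]$ has variance at least $cw$. For large $m$ it is independent of the rest of $\Theta_{k,0}$ and of all earlier $\Theta_{k',0}$. Given those earlier variables, $|\Theta_{k,0}|$ thus exceeds $c\sqrt{w\ln m}$ with probability at least $m^{-1/2}$, for a small enough $c$. By (23), the conditional probability that this never happens is at most $(1-m^{-1/2})^{m^{0.9}}\to0$.

For $\beta>1/2$, define $L_{k,d}K$ by dividing the left side of (24) by $\sqrt{wm}$, which has order $r_1(n)$. Group the functionals by $k$ and take $m_0=m$. The logarithm of the size of each group has order $m$.

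For any given $k$, we have $|\gamma_k|\le\delta w$ with probability tending to one. By (25), the maximum over that group is then at most $C\sqrt\delta$ with probability tending to one. The maximum over any $m$ functionals tends to zero in probability, uniformly in their choice, since the conditional variances of the normalised $\Theta_{k,d}$ are at most $C/m$. This gives the second part of (20), with $a=C\sqrt\delta$.

Finally, condition on $Z$ and use (23) to choose $k$ with $cw\le|\gamma_k|\le Cw$. Since $w=o(n^{1/2+\nu})$, the variables $\Theta_{k,d}$ in this group use disjoint strips of the sheet and are independent. For small $\delta$, their variances are at least $cw$ by (25). Their maximum therefore exceeds $c\sqrt{wm}$ with probability tending to one. This proves (20) in the last case. ∎
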